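\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}
\title[Least Squares in Almost Periodic fDE without Contraction]{The Worst-Case Logarithmic Exponent of the Least Squares Estimator in Scalar Almost Periodic Equations Driven by the Fractional Brownian Motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Skorokhod least squares estimator of the drift parameter in a scalar equation with additive fractional noise of Hurst index $H>1/2$, without any contraction assumption. Put $\kappa=\max(1-H,5/3-2H)$. Assume that the coefficients are regular, the drift is Lipschitz in space, the noise coefficient lies between two positive constants, and the solution is adapted with bounded moments of all orders. We prove that the estimator is consistent, with an error of order at most $(\log T)^{-\kappa+\eta}$ for every $\eta>0$. We then construct an equation of this class, with smooth almost periodic coefficients and a $\theta$-almost periodic solution, for which the error exceeds $(\log T)^{-\kappa-\eta}$ along a sequence of horizons, with probability tending to one.
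\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}

For differential equations driven by a fractional Brownian motion (fDE), the least squares estimator of the drift involves a Skorokhod integral. Hu and Nualart \cite{HN} studied it for the fractional Ornstein--Uhlenbeck process. Hu, Nualart and Zhou \cite{HNZ} proved its strong consistency for autonomous equations with a one-sided dissipative Lipschitz drift.

Marie and Raynaud de Fitte \cite{MRF} replaced stationarity by the $\theta$-almost periodicity of \cite{RF}. For $H\in]1/2,1[$ and $\vartheta>0$, they considered the scalar equation
\begin{equation}\label{eq:main}
dX(t)=-\vartheta(X(t)-b_0(t,X(t)))dt+\sigma(t)dB(t)
\end{equation}
with almost periodic coefficients, and the estimator
\[
\widehat\vartheta_T:=-\frac{\int_0^T(X(s)-b_0(s,X(s)))\delta X(s)}{\int_0^T(X(s)-b_0(s,X(s)))^2ds}.
\]
They proved its consistency under the contraction condition
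\begin{equation}\label{eq:contraction}
-1<\inf\partial_2b_0\le\sup\partial_2b_0<1,
\end{equation}
and their argument gives the rate $T^{H-1}$. The last inequality in \eqref{eq:contraction} makes the Malliavin derivative of the solution decay exponentially, and they point out that their control of the Skorokhod integral depends on it \cite[Remark 4.2]{MRF}. When the drift has an increasing part, the corresponding second moment bound grows exponentially with $T$, see Comte and Marie \cite[Theorem 2.9]{CM}. Other approaches use independent copies of the solution \cite{CM,Marie}, or a different estimator built on the invariant measure \cite{PTV}. We know of no published long-time result on $\widehat\vartheta_T$ for general drifts of this kind.

This paper determines what is lost when \eqref{eq:contraction} is dropped. The answer is given by the exponent
\[
\kappa:=2-2H-\nu=
\begin{cases}5/3-2H&\text{if }H\le2/3,\\ 1-H&\text{if }H\ge2/3,\end{cases}
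\qquad\text{where }\nu:=\min(1/3,1-H).
\]
Section \ref{sec:prel} collects the definitions and the Gaussian tools.

In Section \ref{sec:upper}, we show that consistency survives. We assume that the coefficients are regular, that $b_0$ is Lipschitz in space, that $\sigma$ lies between two positive constants, and that $X$ is adapted and bounded in every $\mathbb L^p$. Then
\[
\widehat\vartheta_T-\vartheta=O_{\PP}\big((\log T)^{-\kappa+\eta}\big)
\]
for every $\eta>0$, and also for $\eta=0$ if $H\ge2/3$ (Theorem \ref{th:upper}). This covers confining drifts with any number of wells. The proof uses only first moments of the Malliavin derivative.

Section \ref{sec:lower} contains the main result: $\kappa$ cannot be increased. For $\sigma(t)=2+\cos(2\pi t)$, we construct a smooth almost periodic $b_0$ such that Equation \eqref{eq:main} has a unique bounded solution, this solution is $\theta$-almost periodic, the assumptions above hold, and
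\[
(\log T_n)^{\kappa+\eta}\,|\widehat\vartheta_{T_n}-\vartheta|\xrightarrow[n\to\infty]{\PP}\infty\ ;\quad\forall\eta>0
\]
along a sequence $T_n\to\infty$ (Theorem \ref{th:lower}). Moreover, $|\partial_2b_0-1|\le L_0/\vartheta$ for a numerical constant $L_0$. So, for large $\vartheta$, Condition \eqref{eq:contraction} fails by an arbitrarily small margin.

Let us explain the value of $\kappa$. The Skorokhod integral is a pathwise integral minus a correction for the correlation between the solution and the noise. Suppose that the solution keeps one bit of information on the noise during a time $K$, by sitting in one of two wells. The correction for this bit is carried by the paths which stay on the barrier, whose probability is exponentially small in $K$. If $\log T$ is a small multiple of $K$, no such path is observed, and a bias remains. Its size is $K^{2H-2}$ times the sensitivity of the bit to a constant force added to the noise during a time $K$. The Cameron--Martin theorem bounds this sensitivity by $K^{1-H}$. The solution also has few distinguishable states, which bounds it by about $K^{1/3}$.

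The exponent $1/3$ is the threshold found by Braverman, Garg and Zamir \cite{BGZ} for detecting the bias of independent coins with little memory. The idea of reaching it by a recursive majority is theirs. Here the computation has to preserve the order of the states and to work with long-range dependent inputs. Our proof of the matching upper bound adapts the spread argument used by Paterson, Peres, Thorup, Winkler and Zwick \cite[Section 5]{PPTWZ} for the overhang problem. We prove both ingredients in the form that we need.

\medskip\noindent
\textbf{Notations and basic properties:}
\begin{enumerate}
\item We put $g(t,x):=-\vartheta(x-b_0(t,x))$ and $g':=\partial_2g$, so that Equation \eqref{eq:main} reads $dX=g(t,X)dt+\sigma dB$.
\item The fractional Brownian motion $B$ is two-sided and defined on its canonical space. Its increments have the covariance density $k(s,t):=H(2H-1)|t-s|^{2H-2}$.
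\item We fix $\beta\in]1/2,H[$. The $\beta$-H\"older seminorm on $[s,t]$ is $\|.\|_{\beta,s,t}$, and the norm of $\mathbb L^p(\Omega)$ is $\|.\|_p$. Integrals against $dB$ are Young integrals.
\item The letters $c$ and $C$ denote positive constants which may change from line to line.
\end{enumerate}

\section{Preliminaries}\label{sec:prel}

\subsection{$\theta$-almost periodic processes}
Let $\theta_t\omega:=\omega(t+\cdot)-\omega(t)$ be the Wiener shift, and $\mathfrak T_\tau Y(t,\omega):=Y(t+\tau,\theta_{-\tau}\omega)$. The following notions are those of \cite{RF,MRF}.

\begin{definition}
A continuous process $Y$ is \emph{$\theta$-$\tau$-periodic} if $\mathfrak T_\tau Y=Y$. It is \emph{$\theta$-almost periodic in $p$-mean} if $(t,\tau)\mapsto\mathfrak T_\tau Y(t)$ is continuous with values in $\mathbb L^p(\Omega)$ and, for each $\varepsilon>0$, the numbers $\tau$ such that $\sup_t\|\mathfrak T_\tau Y(t)-Y(t)\|_p\le\varepsilon$ form a relatively dense set.
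\end{definition}

\subsection{Gaussian tools}
For a bounded measurable function $h$, put $B^h:=B+\int_0^\cdot h(s)ds$, and let $\partial_hF$ be the derivative of $r\mapsto F(B^{rh})$ at $0$. If a variable $Y$ of the Gaussian space of $B$ satisfies $\E(YB(t))=\int_0^th(s)ds$ for all $t$, we write $Y=\langle h\rangle$ and $\|h\|_*:=\|Y\|_2$. The Cameron--Martin formula and the integration by parts formula read
\begin{equation}\label{eq:CM}
\E F(B^h)=\E\big(F(B)e^{\langle h\rangle-\|h\|_*^2/2}\big),\qquad \E(\partial_hF)=\E(F\langle h\rangle).
\end{equation}
The second one holds when $F$ is locally Lipschitz along $h$ and $F,\partial_hF\in\mathbb L^2(\Omega)$. The spectral density of the increments of $B$ is proportional to $|x|^{1-2H}$. Hence $\langle h\rangle$ exists for $h\in C_c^1(\R)$, and $\|h\|_*^2$ is proportional to $\int|\widehat h(x)|^2|x|^{2H-1}dx$. In particular,
\begin{equation}\label{eq:norm}
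\|h\|_*^2\le C\int(h^2+h'^2),\qquad\|h(\cdot/\ell)\|_*=\ell^{1-H}\|h\|_*.
\end{equation}

Split the Mandelbrot--Van Ness representation \cite{MVN} at time $0$. This gives $B(t)=\widetilde B(t)+\int_0^t\mu(s)ds$ for $t\ge0$, where $\widetilde B$ is independent of $(B(s))_{s\le0}$ and $\mu(s)=c\int_{-\infty}^0(s-r)^{H-3/2}dW(r)$ for a Brownian motion $W$. All the kernels are nonnegative. So the covariance density $\widetilde k$ of the increments of $\widetilde B$ satisfies
\begin{equation}\label{eq:MVN}
0\le\widetilde k\le k,\qquad k(s,t)-\widetilde k(s,t)=\E(\mu(s)\mu(t)),\qquad\|\mu(s)\|_2=Cs^{H-1}.
\end{equation}

The next statement is Norros and Saksman \cite[Theorem 4]{NS}, combined with the fact that the maximal correlation between two Gaussian spaces equals their maximal linear correlation \cite[Chapter 10]{Janson}.

\begin{proposition}\label{prop:NS}
Consider $P>0$ and $j\ge1$. Let $F$ and $G$ be square integrable functions of the increments of $B$ on $[-P,P]$ and on $[(j-1)P,(j+1)P]$ respectively. Then $|\mathrm{Cov}(F,G)|\le Cj^{2H-2}\|F\|_2\|G\|_2$, where $C$ depends only on $H$.
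\end{proposition}

\subsection{The pathwise form of the estimator}
In the whole paper, the coefficients satisfy the following conditions.

\begin{assumption}\label{as:coef}
We have $g\in C^2(\R^2)$ and $\sigma\in C^1(\R)$, and there exists $L\ge1$ such that:
\begin{enumerate}
\item $1/L\le\sigma\le L$ and $|\sigma'|\le L$.
\item $|g'|$, $|\partial_1g'|$ and $|\partial_2g'|$ are bounded by $L$, and $|g(t,x)|+|\partial_1g(t,x)|\le L(1+|x|)$.
\end{enumerate}
\end{assumption}

We will compare solutions with the Gaussian process $\xi(t):=\int_{-\infty}^te^{s-t}\sigma(s)dB(s)$. By Borell's inequality,
\begin{equation}\label{eq:OU}
\PP\Big(\sup_{[t,t+1]}|\xi|\ge x\Big)\le Ce^{-cx^2}\ ;\quad\forall t\in\R,\ x>0.
\end{equation}

For a solution $X$ and $s\le t$, put $u(t):=\sigma(t)g(t,X(t))$ and
\[
J(s,t):=\exp\Big(\int_s^tg'(r,X(r))dr\Big),\qquad \mathbf D_su(t):=\sigma(t)g'(t,X(t))\sigma(s)J(s,t).
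\]
For $a\le a'\le b$, define
\[
I_a(a',b):=\int_{a'}^bu(t)dB(t)-\int_{a'}^b\int_a^t\mathbf D_su(t)k(s,t)dsdt,\qquad I_T:=I_0(0,T).
\]
As in \cite{MRF}, the Malliavin derivative on $[0,T]$ is computed with $X(0)$ held fixed, so that $\mathbf D_sX(t)=\sigma(s)J(s,t)\one_{[0,t]}(s)$. By the usual relation between the Young and Skorokhod integrals \cite[Section 5.2]{Nualart}, $I_T$ is then $\int_0^Tu(t)\delta B(t)$, and
\begin{equation}\label{eq:error}
\widehat\vartheta_T-\vartheta=\frac{\vartheta I_T}{\int_0^Tg(t,X(t))^2dt}.
\end{equation}
Remark \ref{rem:twosided} shows that our results do not change if $X(0)$ is differentiated too.

\begin{lemma}\label{lem:stab}
Let $X$ and $X^*$ be solutions on $[a,b]$, driven by two $\beta$-H\"older paths $B$ and $B^*$. Let $Q\ge2$ be an upper bound for $b-a$, $|X(a)|$, $|X^*(a)|$, $\|B\|_{\beta,a,b}$, $\|B^*\|_{\beta,a,b}$, and for $\exp(\int_s^t\sup_xg'(r,x)dr)$ whenever $a\le s\le t\le b$. Then $\sup_{[a,b]}|X|\le Q^C$ and, for $a'\in[a,b]$,
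\[
|I_a(a',b)-I_a^*(a',b)|\le Q^C\big(|X(a)-X^*(a)|+\|B-B^*\|_{\beta,a,b}\big),
\]
where $C$ depends only on $H$, $\beta$ and $L$.
\end{lemma}

\begin{proof}
Let $e$ be the quantity in parentheses. The difference $\Delta:=X-X^*$ solves $d\Delta=A\Delta dt+\sigma d(B-B^*)$, where $A(t):=\int_0^1g'(t,X^*(t)+r\Delta(t))dr$. By variation of constants, the uniform and $\beta$-H\"older norms of $\Delta$ are at most $Q^Ce$. Linearizing $g(t,\cdot)$ between $0$ and $X(t)$ shows in the same way that those of $X$, and of $X^*$, are at most $Q^C$. The same then holds for $A$ and $u$. So the norms of $u-u^*=\sigma A\Delta$ are at most $Q^Ce$, and Young's inequality controls the difference of the first terms. For the second terms, use $|J(s,t)-J^*(s,t)|\le LQ\int_s^t|\Delta|$.
\end{proof}

\section{Consistency of $\widehat\vartheta_T$ without contraction}\label{sec:upper}

In this section, Assumption \ref{as:coef} holds together with the following one. Almost periodicity is not required.

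\begin{assumption}\label{as:mom}
The process $X$ solves Equation \eqref{eq:main} on $\R_+$, $X(0)$ is a measurable function of $(B(s))_{s\le0}$, and $\sup_{t\ge0}\|X(t)\|_p<\infty$ for every $p<\infty$.
\end{assumption}

For example, the moment condition holds if $X(0)$ has moments of all orders and $xg(t,x)\le C-cx^2$. Indeed, in this case $\frac d{dt}(X-\xi)^2\le-c(X-\xi)^2+C(1+\xi^2)$.

The first lemma says that a chain with few states knows little about the sum of its inputs.

\begin{lemma}\label{lem:overhang}
Let $\gamma_0,\dots,\gamma_{n-1}$ be independent standard Gaussian variables, with $n\ge2$. Let $z_{j+1}=F_j(z_j,\gamma_j)$, where $z_0$ and the measurable maps $F_j$ are deterministic. Assume that each $z_j$ belongs to a deterministic set of $M$ points, except on an event of probability $\varepsilon_j$. Then
\[
\Big\|\E\Big(\sum_{j<n}\gamma_j\,\Big|\,z_n\Big)\Big\|_2^2\le C(M\log n)^2n^{2/3}+4\sum_{j<n}\varepsilon_j.
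\]
\end{lemma}

\begin{proof}
Put $\psi_j:=\E(\sum_{i<j}\gamma_i|z_j)$, so that $\psi_{j+1}=\E(\psi_j+\gamma_j|z_{j+1})$. Consider
\[
U_j(y):=\max_{i\le j}\E|\psi_i-y|,\qquad d_j:=U_{j+1}-U_j,\qquad A^2:=\sum_{j<n}\int d_j.
\]
Each $U_j$ is convex and $1$-Lipschitz, and $U_j(y)-|y|$ is nonnegative and vanishes at infinity. Since $\int(\E|\psi_i-y|-|y|)dy=\E\psi_i^2$, we have $\|\psi_i\|_2\le A$ for all $i\le n$.

On the one hand, an integration by parts and the convexity of $U_{j+1}$ give
\[
\int(U_j'^2-U_{j+1}'^2)=\int d_j'^2+2\int d_j\,dU_{j+1}'\ge\int d_j'^2.
\]
Therefore,
\begin{equation}\label{eq:spread}
\sum_{j<n}\int d_j'^2\le\int(1-U_n'^2)\le2\int_0^\infty(1-U_n')+2\int_{-\infty}^0(1+U_n')=4U_n(0)\le4A.
\end{equation}

On the other hand, Jensen's inequality gives $0\le d_j(y)\le\E e(\psi_j-y)$, where $e(x):=\E|x+\gamma_0|-|x|$ is a probability density with Gaussian tails. Let $E_j$ be the union of the intervals of radius $\log n$ around the $M$ main values of $\psi_j$. Its measure is at most $m:=2M\log n$, and $\int_{E_j^c}d_j\le\varepsilon_j':=\varepsilon_j+C/n$. Every interval of length $2m$ meets $E_j^c$ in a set of measure at least $m$, so it contains a point where $d_j\le\varepsilon_j'/m$. Hence $\sup d_j\le\varepsilon_j'/m+(2m\int d_j'^2)^{1/2}$, and
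\[
\int d_j\le2\varepsilon_j'+\Big(2m^3\int d_j'^2\Big)^{1/2}.
\]
Summing over $j$ and using \eqref{eq:spread}, we get $A^2\le2\sum_j\varepsilon_j'+(8m^3nA)^{1/2}$. So either $A^2\le4\sum_j\varepsilon_j'$ or $A^2\le Cm^2n^{2/3}$.
\end{proof}

\begin{proposition}\label{prop:memory}
Consider $a\ge0$, $\ell\ge1$ and $t\ge a+\ell$.
\begin{enumerate}
\item For every nondecreasing $f\in C^1(\R)$ with bounded derivative,
\[
\E\Big(f'(X(t))\int_a^{a+\ell}J(s,t)ds\Big)\le C\ell^{1-H}\|f(X(t))\|_2.
\]
\item For every $\eta>0$, $\int_a^{a+\ell}\E J(s,t)ds\le C_\eta\ell^{1/3+\eta}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) A shift by a function $h\ge0$ supported in $\R_+$ does not change $X(0)$, and $\partial_hX(t)=\int_0^t\sigma(s)J(s,t)h(s)ds$. By \eqref{eq:CM},
\[
\E\Big(f'(X(t))\int_0^tJ(s,t)h(s)ds\Big)\le L\|h\|_*\|f(X(t))\|_2.
\]
If $a\ge\ell$, take for $h$ a bump at scale $\ell$ equal to $1$ on $[a,a+\ell]$, and use \eqref{eq:norm}. Otherwise, do this for each interval $[2^{-i}\ell,2^{1-i}\ell]$, $i\ge0$, and sum.

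(2) By (1), we may assume that $\ell=2n$ with $n\ge2$. Take a nonzero smooth $\varphi\ge0$ supported in $]0,1[$, and put $\varphi_j:=\varphi(\cdot-a-j)$. By \eqref{eq:norm}, we can choose $\varphi$ so small that $\|\sum c_j\varphi_j\|_*^2\le\sum c_j^2$ for all finite sequences $(c_j)$. If the $\gamma_j$ are independent standard Gaussian variables, the covariance of $\sum\gamma_j\int_0^\cdot\varphi_j$ is then dominated by that of $B$. So we may realize $B$ as
\[
B=N+\sum_{0\le j<2n}\gamma_j\int_0^\cdot\varphi_j(s)ds,
\]
where $N$ is a Gaussian process independent of $(\gamma_j)$.

Put $x_j:=X(a+j)$ and $S:=\sum_{j<n}\gamma_{2j}$. Note that $J(s,t)\le e^{L|s-s'|}J(s',t)$, and that $X(t)$ is a function of $(N,x_{2n})$. Integrating by parts in each $\gamma_{2j}$, we get
\begin{equation}\label{eq:score}
c\int_a^{a+\ell}\E J(s,t)ds\le\E(X(t)S)\le C\|\E(S|N,x_{2n})\|_2.
\end{equation}

Given $N$, $x_0$ is deterministic and $x_{j+1}$ is a function of $(x_j,\gamma_j)$ whose derivative in $\gamma_j$ is at least $c$. So $(x_j)$ is a Markov chain with transition densities bounded by $C$. We may generate its odd steps $x_{2j-1}\to x_{2j}$ in another way, without changing the law of $(N,S,x_{2n})$. Put $W:=n^{\eta/4}$ and $M:=\lceil W^2\rceil$. A first uniform variable decides whether $x_{2j}\in[-W,W]$. If so, $x_{2j}$ is drawn by rejection from independent uniform proposals on $[-W,W]$. If not, it is drawn from its conditional law with another uniform variable. Let $\Xi$ be the family of all these auxiliary variables, which is independent of $N$ and $(\gamma_{2j})$.

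When the conditional probability of $[-W,W]$ is at least $1/2$, each proposal is accepted with probability at least $c/W$. Hence the probability that $x_{2j}$ is not one of the first $M$ proposals is at most
\[
2\PP(|x_{2j}|>W)+e^{-cM/W}\le C_\eta/n,
\]
by Assumption \ref{as:mom}. Apply Lemma \ref{lem:overhang} to $z_j:=x_{2j}$ conditionally on $(N,\Xi)$, and integrate. This gives $\|\E(S|N,\Xi,x_{2n})\|_2\le C_\eta n^{1/3+\eta}$. Jensen's inequality and \eqref{eq:score} end the proof.
\end{proof}

\begin{theorem}\label{th:upper}
Under Assumptions \ref{as:coef} and \ref{as:mom}, if $0<\kappa'<\kappa$ or $\kappa'=1-H$, then $(\log T)^{\kappa'}(\widehat\vartheta_T-\vartheta)$ is bounded in probability as $T\to\infty$. In particular, $\widehat\vartheta_T$ is consistent.
\end{theorem}

\begin{proof}
The first step deals with the denominator in \eqref{eq:error}, and the other two with $I_T$.

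\medskip\noindent\emph{Step 1.}
Fix $\ell\ge1$ and put $G_j:=\int_{j\ell}^{(j+1)\ell}\sigma dB$. By the equation and the Cauchy--Schwarz inequality,
\[
\ell\int_{j\ell}^{(j+1)\ell}g(t,X(t))^2dt\ge\tfrac12G_j^2-|X((j+1)\ell)-X(j\ell)|^2.
\]
The $G_j$ are Gaussian with variances at least $L^{-2}\ell^{2H}$, and their covariances tend to $0$ uniformly as the lag increases. So the average of the $G_j^2$ over $0\le j<\lfloor T/\ell\rfloor$ exceeds $L^{-2}\ell^{2H}/2$ with probability tending to $1$. Markov's inequality for the last term gives
\[
\limsup_{T\to\infty}\PP\Big(\frac1T\int_0^Tg(t,X(t))^2dt<c\ell^{2H-2}\Big)\le C\ell^{-2H}.
\]
Since $\ell$ is arbitrary, it remains to prove that $I_T=O_\PP(T(\log T)^{-\kappa'})$.

\medskip\noindent\emph{Step 2.}
Proposition \ref{prop:memory}, applied to the dyadic ranges of $t-s$, gives
\begin{equation}\label{eq:tail}
\int_0^{t-r}\E J(s,t)k(s,t)ds\le Cr^{-\kappa'}\ ;\quad0<r\le t.
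\end{equation}
Fix a small $\varepsilon>0$ and put $Q:=T^\varepsilon$. Below, $T$ is large and the exponents in $Q^C$ do not depend on $\varepsilon$. Write $T=nK$ with $n\in\mathbb N$ and $\varepsilon\log T\le K\le2\varepsilon\log T$, and consider
\[
S:=\sum_{j<n}I_{jK}(jK,(j+1)K),\qquad
\widetilde I:=\int_0^Tu\,d\widetilde B-\int_0^T\int_0^t\mathbf D_su(t)\widetilde k(s,t)dsdt.
\]
The difference $I_T-S$ comes from the pairs $(s,t)$ lying in distinct blocks. Since $\kappa'<1$, Inequality \eqref{eq:tail} gives
\begin{equation}\label{eq:blocks}
\E|I_T-S|\le CTK^{-\kappa'}.
\end{equation}
The difference $S-\widetilde I$ has three parts: the term $\int_0^Tu\mu\,dt$, the pairs in the same block with the kernel $k-\widetilde k$, and the pairs in distinct blocks with the kernel $\widetilde k$. Inside a block, $J\le e^{LK}\le Q^C$. So \eqref{eq:MVN} and \eqref{eq:tail} give
\begin{equation}\label{eq:past}
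\E|S-\widetilde I|\le Q^CT^H+CTK^{-\kappa'}.
\end{equation}

\medskip\noindent\emph{Step 3.}
We test $\widetilde I$ against a smoothed sign of $S$. Let $\chi_0:\R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Put $\Theta:=\max_{j<n}\|B\|_{\beta,jK,(j+1)K}$, $\phi(x):=x/\sqrt{1+x^2}$, and
\[
\chi:=\chi_0(\Theta/Q)\prod_{j<n}\chi_0(X(jK)/Q),\qquad G:=\phi(T^{-(1+H)/2}S)\chi.
\]
By Assumption \ref{as:mom} and Fernique's theorem, $\PP(\chi=1)\to1$.

For a dissection $(t_i)$ of $[0,T]$, we have $\widetilde B(t_{i+1})-\widetilde B(t_i)=\langle v_i\rangle$, where $v_i(s):=\one_{s>0}\int_{t_i}^{t_{i+1}}\widetilde k(s,t)dt$. These shifts do not change $X(0)$. By Lemma \ref{lem:stab}, $G$ is Lipschitz along their span, and hence almost surely differentiable along it. By \eqref{eq:CM},
\begin{equation}\label{eq:dual}
\E\Big(G\sum_i\big[u(t_i)\langle v_i\rangle-\partial_{v_i}u(t_i)\big]\Big)=\E(\partial_vG),\qquad v:=\sum_iu(t_i)v_i.
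\end{equation}
As the mesh tends to $0$, the sum on the left converges to $\widetilde I$ almost surely. It is bounded in $\mathbb L^2$ by Young's inequality, so the left-hand side tends to $\E(G\widetilde I)$.

Put $\mathcal J_j:=\int_0^{jK}J(s,jK)ds$ and $f(x):=\int_0^{x/Q}|\chi_0'|$. Note that $|\partial_vX(jK)|\le L\mathcal J_j\sup|v|$. On the support of $\chi$, Lemma \ref{lem:stab} applied to each block gives $\sup|v|\le Q^CT^{2H-1}$ and
\[
|\partial_vG|\le Q^CT^{2H-1}\Big(T^{-(1+H)/2}\sum_{j<n}(1+\mathcal J_j)+1+\sum_{j<n}f'(X(jK))\mathcal J_j\Big).
\]
By Proposition \ref{prop:memory}.(1), $\E\mathcal J_j\le CT^{1-H}$ and
\[
\E(f'(X(jK))\mathcal J_j)\le CT^{1-H}\PP(|X(jK)|>Q)^{1/2}\le1/T.
\]
Therefore, $|\E(G\widetilde I)|\le Q^CT^{(1+H)/2}$. Since $x\phi(x)\ge|x|-1$, Inequality \eqref{eq:past} now gives
\[
\E(|S|\chi)\le T^{(1+H)/2}+\E(SG)\le Q^CT^{(1+H)/2}+CTK^{-\kappa'}.
\]
Choose $\varepsilon$ such that $Q^C\le T^{(1-H)/4}$. With \eqref{eq:blocks}, this proves the theorem.
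\end{proof}

\begin{remark}\label{rem:twosided}
Let $X$ be an adapted solution on $\R$, bounded in $\mathbb L^2$. Differentiating $X(0)$ too amounts to replacing $I_T$ by $I_{-\infty}(0,T)$. Inequality \eqref{eq:tail} with $\kappa'=1-H$ holds for any choice of the time origin, so $\E|I_{-\infty}(0,T)-I_T|\le CT^H$. Theorems \ref{th:upper} and \ref{th:lower} therefore also hold with this convention.
\end{remark}

\section{Optimality of the exponent $\kappa$}\label{sec:lower}

From now on, $\sigma(t):=2+\cos(2\pi t)$. We first build a sensitive Boolean function, then a periodic drift which computes it, and finally we superpose infinitely many such drifts.

The construction depends on an odd integer $w\to\infty$, and constants do not depend on $w$. Put
\begin{gather*}
n_i:=(3w^3)^i,\qquad\ell:=\Big\lceil\big(100^w(1\vee w^{(6H-4)w})\big)^{1/(2-2H)}\Big\rceil,\\
t_0:=w^2,\qquad K:=t_0+(2\ell+1)n_w.
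\end{gather*}
Since $3+(3H-2)^+/(1-H)=1/\nu$, we have
\begin{equation}\label{eq:scales}
w^w=K^{\nu+o(1)}\quad\text{and}\quad e^w=K^{o(1)}.
\end{equation}
A quantity is called \emph{negligible} if it is $O(K^{-p})$ for every $p$. For instance, $e^{-cw^2}$ is negligible.

\subsection{A sensitive function computed with few ordered states}
Consider a walk on $\{-w,\dots,w\}$, started at $0$, absorbed at $\pm w$, and run for $w^2$ steps. A \emph{slot} is a pair made of a time before $w^2$ and a non-absorbed position that can be reached at this time. There are at most $w^3$ slots. Each slot $s$ holds a bit $e_s\in\{-1,1\}$, which is the step taken if the walk visits $s$. The final position $\mathcal W$ is nonzero because $w$ is odd. Put $\Gamma(e):=\mathrm{sign}(\mathcal W)$. Two walks driven by the same bits cannot cross, so $\Gamma$ is nondecreasing in each bit.

Extend $\Gamma$ multilinearly: $\Gamma(r)$ is its mean for independent bits with means $r_s$. By symmetry, $\Gamma(0)=0$. For uniform bits, an unvisited slot does not contribute to $\partial_s\Gamma(0)=\E(\Gamma(e)e_s)$. Hence $\sum_s\partial_s\Gamma(0)=\E|\mathcal W|$. If $\tau$ is the absorption time, then $\E\mathcal W^2=\E(\tau\wedge w^2)$ is at least $w^2\PP(\tau\le w^2)$ and at least $w^2\PP(\tau>w^2)$. So $w/2\le\E|\mathcal W|\le w$. Moreover, $\sum_s\partial_s\Gamma(0)^2\le1$ by Bessel's inequality, and the second derivatives of $\Gamma$ are bounded by $1$ on the unit cube. With $\delta:=w^{-7}$, it follows that for large $w$,
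\begin{equation}\label{eq:gate}
\partial_s\Gamma(r)\ge0,\quad\frac w4\le\sum_s\partial_s\Gamma(r)\le2w,\quad\sum_s\partial_s\Gamma(r)^2\le2\quad\text{if }\max_s|r_s|\le\delta.
\end{equation}

An \emph{instruction} maps a state $j\in\mathbb Z$ and a bit $e$ to a new state. We use three kinds of instructions:
\begin{enumerate}
\item $\mathsf{idle}$ leaves $j$ unchanged.
\item $\mathsf{merge}_i$ leaves $j$ unchanged if $j\le i$, and sends it to $j-1$ otherwise.
\item $\mathsf{split}_i$ sends $j$ to $j+1$ if $j>i$, or if $j=i$ and $e=1$. It leaves $j$ unchanged otherwise.
\end{enumerate}
A \emph{program} is a sequence of instructions, the $k$-th of which receives the $k$-th input bit. We define by induction a program $\Pi_i$ of length $n_i$ which acts on $\mathbb Z$ as $\mathsf{split}_1$ does with the bit $f_i$, where $f_i$ is a function of the inputs.

Let $\Pi_0:=\mathsf{split}_1$. The program $\Pi_{i+1}$ maintains a block of consecutive states beginning at $1$, labelled in increasing order by the possible positions of the walk. Initially, the block is the single state $1$, with label $0$. To perform one step of the walk, treat the non-absorbed labels $x$ one after the other. For each of them, run a translate of $\Pi_i$, which splits this state into two states labelled $x-1$ and $x+1$, and then run $n_i$ idle instructions. The labels remain nondecreasing. End the step by merging the neighbours with equal labels. After $w^2$ steps, merge all the negative labels, and then all the positive ones.

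There is one call to $\Pi_i$ for each slot, and there are fewer merges than calls. So we can complete the program with idle instructions up to the length $n_{i+1}$. The function $f_{i+1}$ is $\Gamma$ applied to the outputs of the calls. We retain the following facts on $\Pi_w$ and $f:=f_w$.
\begin{itemize}
\item Started from state $1$, $\Pi_w$ stays in $\{1,\dots,3w^2\}$. It ends in state $2$ if $f=1$, and in state $1$ if $f=-1$.
\item The function $f$ is a tree of gates $\Gamma$ of depth $w$, whose leaves (level $0$) are distinct inputs. Subtrees of the same level are translates of each other.
\item If the lowest common ancestor of two leaves has level $i\ge1$, their indices differ by at least $n_{i-1}$.
\end{itemize}

\begin{lemma}\label{lem:sens}
For $1\le k\le n_w$, let $Z_k=Z_k'+N_k$. Assume that the $Z_k'$ are i.i.d.\ centered Gaussian variables with variance in $[c,C]$, and that $N$ is an independent centered stationary Gaussian sequence with
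\[
0\le\E(N_jN_k)\le C(\ell(1\vee|j-k|))^{2H-2}.
\]
Let $f[a]$ be the value of $f$ on the inputs $\mathrm{sign}(Z_k+a)$. For large $w$, there is a deterministic $a\in[-1,1]$ such that, outside an event of $\sigma(N)$ of negligible probability,
\[
\PP(f[a]<f[a+\varepsilon]\,|\,N)\ge c\varepsilon(w/4)^w\ ;\quad\forall\varepsilon\in[0,1/K].
\]
\end{lemma}

\begin{proof}
Let $[x]_\delta$ be the projection of $x$ on $[-\delta,\delta]$. For a leaf $k$, put $r_k:=[\E(\mathrm{sign}(Z_k+a)|N)]_\delta$. For any other node $v$, let $r_v$ be $[\Gamma(\cdot)]_\delta$ evaluated at the values of its children. Each $r_v$ is a nondecreasing Lipschitz function of $(N_k+a)_k$. If no projection is active, the value at the root is $\E(f[a]|N)$.

Let us first show that $r_v$ is concentrated. For a descendant $v'$ of $v$, let $\pi_{v'}$ be the product of the partial derivatives along the branch from $v$ to $v'$. By \eqref{eq:gate}, the sum of the $\pi_{v'}^2$ over any given level is at most $2^w$. Also, if $v'$ has level $i$, the sum of the $\partial_kr_v$ over the leaves $k$ below $v'$ is at most $C(2w)^i\pi_{v'}$. Grouping the pairs of leaves by their lowest common ancestor, we get almost everywhere
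\begin{align*}
\sum_{j,k}\partial_jr_v\,\partial_kr_v\,\E(N_jN_k)
&\le C2^w\ell^{2H-2}\Big(1+\sum_{i=1}^w(2w)^{2i}n_{i-1}^{2H-2}\Big)\\
&\le Cw^48^w\ell^{2H-2}(1\vee w^{(6H-4)w})\le10^{-w}.
\end{align*}
By stationarity, $\E r_v$ depends only on $a$ and on the level $i$ of $v$. Denote it by $\mu_i(a)$. There are at most $2w^{3w}$ nodes. So, for any fixed $a$, the Gaussian concentration inequality shows that the event
\[
\mathcal G:=\{|r_v-\E r_v|\le\delta/10\text{ for every node }v\}
\]
has a complement of negligible probability, uniformly in $a$.

The function $\mu_w$ is continuous and, by \eqref{eq:gate}, it tends to $\pm\delta$ at $\pm\infty$. Choose $a$ such that $\mu_w(a)=0$. Suppose that $\mu_i(a)>\delta/4$ for some $i<w$. On $\mathcal G$, all the values at level $i$ exceed $\delta/8$. By \eqref{eq:gate}, all those at level $i+1$ then equal $\delta$, so $\mu_{i+1}(a)>\delta/4$. Iterating contradicts $\mu_w(a)=0$. The case $\mu_i(a)<-\delta/4$ is excluded in the same way. Hence $|r_v|\le\delta/2$ for every $v$ on $\mathcal G$. For a leaf $k$, this gives $|N_k+a|\le C\delta$ on $\mathcal G$. Since $N_k\to0$ in probability, $|a|\le1$ for large $w$.

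Increasing $a$ by at most $1/K$ changes each $r_v$ by at most $C(2w)^w/K<\delta/2$. So, on $\mathcal G$, no projection is active for the thresholds in $[a,a+1/K]$. By \eqref{eq:gate}, the derivative of $\E(f[\cdot]|N)$ on this interval is at least $c(w/4)^w$. Since $f$ is nondecreasing, the lemma follows.
\end{proof}

\subsection{A lower bound: periodic case}

\begin{definition}
A drift $g(t,x)=-x+p(t,x)$ is \emph{admissible} if $p$ is smooth, has an integer period in $t$ and vanishes for $x$ outside a compact set, and if the mean value of $t\mapsto\sup_xg'(t,x)$ is less than $-1/2$.
\end{definition}

For such a drift, $X-\xi$ solves $(X-\xi)'=-(X-\xi)+p(t,X)$, and solutions approach each other exponentially fast. So the solutions started from $\xi(s)$ at time $s$ converge, as $s\to-\infty$, to a solution $X^g$ on $\R$. It is adapted and $\theta$-periodic, and $|X^g-\xi|\le\sup|p|$. By the comparison principle,
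\begin{equation}\label{eq:monotone}
X^g(t)(B^{h_1})\le X^g(t)(B^{h_2})\quad\text{if }h_1\le h_2\text{ on }]-\infty,t].
\end{equation}
We write $I_T^g$ for the variable $I_T$ associated with $g$ and $X^g$.

\begin{proposition}\label{prop:periodic}
There is a numerical constant $L_0\ge1$ with the following property. For every admissible $\bar g$ and every $\varepsilon\in]0,1[$, there exist an admissible $g=\bar g+q$ and $T>1/\varepsilon$ such that:
\begin{enumerate}
\item For some $x_0\ge1/\varepsilon$, $q(t,x)=0$ if $x\le x_0+1$, and $\bar g(t,x)=-x$ if $x\ge x_0$. The function $-x+q(t,x)$ satisfies Assumption \ref{as:coef}.(2) with $L=L_0$.
\item For every $s>0$, the set $\{t\in[-s,0]:q(t,\cdot)\ne0\}$ has measure at most $\varepsilon s$.
\item $\sup_t\|X^g(t)-X^{\bar g}(t)\|_{1/\varepsilon}\le\varepsilon$.
\item $\PP(|I_T^g|\ge T(\log T)^{-\kappa-\varepsilon})\ge1-\varepsilon$.
\end{enumerate}
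\end{proposition}

\begin{proof}
Step 1 constructs a family of drifts $g_\lambda$ satisfying (1), (2) and (3). Steps 2 and 3 show that the solution computes $f$ and stores the result. Step 4 estimates the correlation of this result with the later noise. Steps 5 and 6 deduce that some $g_\lambda$ satisfies (4). Constants other than $L_0$ may depend on $\bar g$ and $H$.

\medskip\noindent\emph{Step 1.}
Put $R:=w^2$, and let $P$ be $wK$ times an integer period of $\bar g$. We fix the following smooth functions, none of which depends on $w$.
\begin{itemize}
\item $\psi$ is nondecreasing, equal to $0$ on $]-\infty,0]$ and to $1$ on $[1/2,\infty[$. We put $\chi_{[s,s']}(t):=\psi(t-s)\psi(s'-t)$.
\item $\Lambda$ is odd, $4$-periodic and positive on $]0,2[$, with $\Lambda(2-z)=\Lambda(z)$, and $\Lambda(z)=z$ for $|z|\le1/2$.
\item $\Lambda_1(z)$ equals $-z$ for $z\le2$, $z-12$ on $[11,13]$, and $16-z$ for $z\ge15$. Its only zeros are $0$, $12$ and $16$.
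\end{itemize}

State $j$ will be represented by the point $8j$. Each instruction $\mathsf o$ is nondecreasing for the lexicographic order on the pairs $(j,e)$. So there is an increasing diffeomorphism $\Phi$ of $\R$ with
\[
|\Phi(8j+2e)-8\mathsf o(j,e)|\le1/8\ ;\quad\forall j\in\mathbb Z,\ e=\pm1,
\]
and $\Phi(z+8)=\Phi(z)+8$ for large $|z|$. Put $\Phi_t:=\mathrm{Id}+\psi(t)(\Phi-\mathrm{Id})$ and $V_{\mathsf o}(t,\cdot):=\partial_t\Phi_t\circ\Phi_t^{-1}$. The flow of $V_{\mathsf o}$ from time $0$ to time $1$ is $\Phi$. Up to translations in $z$, three such fields suffice, so they and their derivatives are bounded by numerical constants.

Let $\mathsf o_k$ be the $k$-th instruction of $\Pi_w$, and $t_k:=t_0+(k-1)(2\ell+1)+\ell$ for $1\le k\le n_w$. Let $a\in[-1,1]$ be a number to be chosen in Step 4. On $[0,5K]$, define
\[
V(t,z):=\begin{cases}
\chi_{[0,t_0]}(t)(8-z)&\text{on }[0,t_0],\\
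-\chi_{[t_k-\ell,t_k]}(t)\Lambda(z)&\text{on }[t_k-\ell,t_k],\\
\chi_{[t_k,t_k+\ell]}(t)\Lambda(z+a/R)&\text{on }[t_k,t_k+\ell],\\
V_{\mathsf o_k}(t-t_k-\ell,z)&\text{on }[t_k+\ell,t_k+\ell+1],\\
\chi_{[K,5K]}(t)\Lambda_1(z)&\text{on }[K,5K].
\end{cases}
\]
Put
\[
F(t,z):=\chi_{[0,5K]}(t)\,\psi(z-1)\,\psi(2-z/w^3)\,(z+V(t,z)),
\]
and $F:=0$ for $t\notin[0,5K]$. Thus $-z+F=V$ when $t\in[1/2,5K-1/2]$ and $z\in[2,w^3]$. Choose a smooth function $y$ with $y=\sqrt w$ on $]-\infty,1]$, $y=R$ on $[t_0,\infty[$, and $0\le y'\le y/w$. Finally, put $m(t):=\sin(2\pi t)\chi_{[3,4]}(t/K)$. For $\lambda\in[0,1]$, let $q_\lambda$ be the $P$-periodic function given on $[0,P]$ by
\[
q_\lambda(t,x):=y(t)F(t,x/y(t))+\lambda(m(t)+m'(t))\chi_{[15,17]}(x/R),
\]
and let $g_\lambda:=\bar g+q_\lambda$.

The function $q_\lambda$ is smooth, supported in $\{\sqrt w\le x\le2w^5\}$, and bounded by $Cw^5$. We have $|F|+|\partial_1F|\le C|z|$, and $\partial_2F$, $\partial_2^2F$ and $\partial_1\partial_2F$ are bounded. On $[0,t_0]$, where $y$ varies, $z\partial_2^2F$ is bounded too. All these bounds are numerical, so (1) holds for large $w$. Since $q_\lambda$ vanishes for $t\in[5K,P]$, the measure in (2) is at most $5s/w$.

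We have $\int_s^t\sup_x\bar g'\le C-(t-s)/2$. Adding $q_\lambda$ increases the integrand by at most $C$, and only on $[0,5K]+P\mathbb Z$. So, for large $w$, $g_\lambda$ is admissible and
\begin{equation}\label{eq:contract}
\exp\Big(\int_s^t\sup_xg_\lambda'(r,x)dr\Big)\le e^{CK-(t-s)/3}\ ;\quad\forall s\le t.
\end{equation}
Write $X_\lambda:=X^{g_\lambda}$ and $\bar X:=X^{\bar g}$. Then $|\bar X-\xi|\le C$ and $|X_\lambda-\xi|\le Cw^5$. Both processes solve the same equation on $[5K,P]+P\mathbb Z$, and therefore
\begin{equation}\label{eq:reset}
|X_\lambda(t)-\bar X(t)|\le Cw^5e^{-P/3}\ ;\quad\forall t\in[-1,0]+P\mathbb Z.
\end{equation}
By \eqref{eq:OU}, $\bar X\le y$ on $[0,5K]$ outside an event of probability $Ce^{-cw}$. In that case, $\bar X$ solves the equation with drift $g_\lambda$ on $[0,P]$. Then \eqref{eq:contract} and \eqref{eq:reset} give $|X_\lambda-\bar X|\le e^{CK-P/3}$ on this interval. In all cases, $|X_\lambda-\bar X|\le Cw^5$. By periodicity, (3) holds for large $w$.

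\medskip\noindent\emph{Step 2.}
In Steps 2 to 4, $\lambda=0$. On $[-1,5K]$, the process $z:=(X_0-\xi)/y$ satisfies
\begin{equation}\label{eq:ode}
|z'+z-F(t,z)|\le C(1+|\xi|)/y+|z|y'/y.
\end{equation}
The event $\mathcal C:=\{|z(t_0)-8|\le1/4\}$ depends only on the noise before $t_0$. Let us show that
\begin{equation}\label{eq:capture}
\PP(\mathcal C)\ge e^{-Cw}.
\end{equation}
Fix a smooth path $z_*$ on $[-1,1]$, equal to $0$ near $-1$ and to $8$ near $1$. Define $h$ by $\sigma h=z_*'+z_*-F(t,z_*)$ on $[-1,1]$, and $h=0$ elsewhere. It is smooth and does not depend on $w$ for large $w$.

With probability tending to $1$, $|\xi|\le w^{1/4}$ on $[-1,t_0]$. On this event, consider the solution driven by $B^{\sqrt wh}$, and define $z$ with the unshifted $\xi$. Then $z(-1)=o(1)$ by \eqref{eq:reset}, and $z'=-z+F(t,z)+\sigma h+o(1)$ as long as $z$ stays bounded. Gronwall's lemma gives $z(1)=8+o(1)$. The field $V$ then keeps $z=8+o(1)$ up to time $t_0$. So $\PP(B^{\sqrt wh}\in\mathcal C)\ge1/2$. By \eqref{eq:CM} and the Cauchy--Schwarz inequality, $\PP(\mathcal C)\ge\frac14e^{-w\|h\|_*^2}$, which is \eqref{eq:capture}.

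\medskip\noindent\emph{Step 3.}
For $|s|\le\ell$, put $\rho(s):=\exp(-\int_0^{|s|}\chi_{[0,\ell]})$, so that $e^{-|s|}\le\rho(s)\le e^{1-|s|}$. Define
\[
Z_k:=\int_{t_k-\ell/2}^{t_k+\ell/2}\rho(s-t_k)\sigma(s)dB(s),\qquad\mathcal U:=\{X_0(2K)>12R\}.
\]
We claim that, for large $w$, every path of the noise satisfies the implication
\begin{equation}\label{eq:compute}
\Big(\mathcal C\text{ holds},\ \sup_{[t_0,5K]}|\xi|\le2w,\ \min_k|Z_k+a|\ge e^{-\ell/4}\Big)\Longrightarrow\one_{\mathcal U}=\one_{f[a]=1}.
\end{equation}
Under these conditions, the right-hand side of \eqref{eq:ode} is $O(1/w)$ on $[t_0,5K]$. Suppose that $|z(t_k-\ell)-8j|\le1/4$, where $j$ is the state of the program before its $k$-th instruction. Since $1\le j\le3w^2$, the motion described below stays in the region where $-z+F=V$ and $\bar g=-x$.

On $[t_k-\ell,t_k]$, the solution remains within $R/3$ of $8jR$, where the drift is linear. After $t_k$, the drift is linear as long as $|X_0-8jR+a|\le R/2$. Until then, variation of constants gives
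\[
X_0(t_k+r)-8jR+a=\frac1{\rho(r)}\Big(a+\int_{t_k-\ell}^{t_k+r}\rho(s-t_k)\sigma(s)dB(s)+O(Re^{-\ell})\Big).
\]
Since $\sigma dB=d\xi+\xi dt$, an integration by parts shows that the part of this integral over an interval at distance $d$ from $t_k$ is $O(we^{-d})$. So, for $r\le\ell/2$, the right-hand side is $(Z_k+a)/\rho(r)+O(w)$. It follows that the solution leaves the linear zone before $t_k+\ell/2$, on the side $e:=\mathrm{sign}(Z_k+a)$.

By \eqref{eq:ode}, $z$ is then attracted by the next zero of $\Lambda$, and $z(t_k+\ell)=8j+2e+o(1)$. By Gronwall's lemma, $|z(t_k+\ell+1)-8\mathsf o_k(j,e)|\le1/8+o(1)\le1/4$. These estimates are uniform in $j$ and $k$. By induction, $z(K)$ is within $1/4$ of $16$ if $f[a]=1$, and within $1/4$ of $8$ otherwise. The field $\Lambda_1$ keeps $z$ near $16$ in the first case, and drives it to $0$ in the second. This proves \eqref{eq:compute}.

We also need to locate the solution when $\mathcal C$ fails. Consider
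\[
\mathcal Q:=\Big\{\sup_{[-P,P]}|\xi|\le w\Big\},\qquad\mathcal E:=\Big\{\sup_{[K,3K/2]}|X_0-12R|\le R\Big\}.
\]
By \eqref{eq:OU}, $\PP(\mathcal Q^c)$ is negligible. On $\mathcal E$, the equation is linear and expanding on $[K,3K/2]$, so
\[
\Big|X_0(K)-12R+\int_K^{3K/2}\exp\Big(-\int_K^s\chi_{[K,5K]}\Big)\sigma(s)dB(s)\Big|\le CRe^{-K/2}.
\]
Given the noise up to time $K$, this integral is Gaussian with variance at least $c$, because its integrand and $\widetilde k$ are nonnegative. Hence
\begin{equation}\label{eq:barrier}
\PP(\mathcal E)\le e^{-K/3}.
\end{equation}
On $\mathcal Q\setminus\mathcal E$, there is a time in $[K,3K/2]$ at which $|z-12|\ge1/2$, and always $|z|\le Cw^3$. For $t\in[K+1/2,4K]$, the field $-z+F$ equals $\Lambda_1$ on $]-\infty,w^3]$ and is at most $\Lambda_1$ elsewhere. So $z$ comes within $1/8$ of $0$ or $16$ in a time $O(\log w)$, and stays there. Thus,
\begin{equation}\label{eq:store}
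|X_0/R-16\cdot\one_{\mathcal U}|\le1/4\text{ on }[2K,4K],\quad\text{on the event }\mathcal Q\setminus\mathcal E.
\end{equation}

\medskip\noindent\emph{Step 4.}
Put $Y:=\int_{3K}^{4K}\sigma(t)m'(t)dB(t)$, so that $\|Y\|_2\le CK$. Let us choose $a$ in such a way that
\begin{equation}\label{eq:cov}
\mathfrak b:=\E(\one_{\mathcal U}Y)\ge K^{2H-1+\nu-o(1)}=K^{1-\kappa-o(1)}.
\end{equation}
We have $k(s,t)=c\int_0^\infty(1-|t-s|/r)^+r^{2H-3}dr$, and each triangular kernel is positive definite. Cutting this integral at $r=\ell/2$, we may write $B=B'+B''$, where $B'$ and $B''$ are independent Gaussian processes with stationary increments. The increments of $B'$ on sets at distance at least $\ell/2$ are independent. The covariance density of $B''$ is nonnegative and at most $C(\ell\vee|t-s|)^{2H-2}$.

This gives a decomposition $Z_k=Z_k'+N_k$. The $t_k$ are integers in arithmetic progression and $\mathrm{Var}(Z_k)\in[c,C]$, so the assumptions of Lemma \ref{lem:sens} hold. The $Z_k$ do not depend on $a$, and we take the number $a$ given by this lemma. Note that $\mathcal C$ and $(Z_k)$ are independent given $B''$.

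We have $Y=\langle h_Y\rangle$ with $h_Y(s):=\int_{3K}^{4K}\sigma(t)m'(t)k(s,t)dt$. On $[3K,4K]$,
\[
\sigma(t)m'(t)=\pi\big(1+4\cos(2\pi t)+\cos(4\pi t)\big)\chi_{[3,4]}(t/K)+O(1/K).
\]
Integrating the cosines by parts, we get $h_Y(s)\ge(cK-C)(3K-s)^{2H-2}$ for $s\le2K$. So, for a suitable $c>0$,
\[
h_Y\ge h:=cK^{2H-1}\one_{[t_0,K]}\quad\text{on }]-\infty,2K].
\]
Put $\iota:=K^{-4}$. By \eqref{eq:CM} and \eqref{eq:monotone},
\[
\iota\mathfrak b+O(\iota^2K^2)=\PP(B^{\iota h_Y}\in\mathcal U)-\PP(B\in\mathcal U)\ge\PP(B^{\iota h}\in\mathcal U,\ B\notin\mathcal U).
\]
The shift by $\iota h$ preserves $\mathcal C$ and changes $\xi$ by at most $1$. It adds to every $Z_k$ the same number $\iota'$, with $c\iota K^{2H-1}\le\iota'\le1/K$. On $\mathcal C$, the last two conditions in \eqref{eq:compute} therefore hold for both $B$ and $B^{\iota h}$, outside an event of negligible probability. Up to negligible terms, the right-hand side is thus at least
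\[
\PP(\mathcal C\cap\{f[a]<f[a+\iota']\})\ge c\iota'(w/4)^w\PP(\mathcal C).
\]
Here we conditioned on $B''$ and used Lemma \ref{lem:sens}. Now \eqref{eq:scales} and \eqref{eq:capture} give \eqref{eq:cov}.

\medskip\noindent\emph{Step 5.}
Let $\mathcal U_j$, $\mathcal Q_j$, $\mathcal E_j$ and $Y_j$ be the translates in time by $jP$ of $\mathcal U$, $\mathcal Q$, $\mathcal E$ and $Y$. A superscript $\lambda$ refers to $g_\lambda$ and $X_\lambda$. For $j\ge0$, put
\[
D_j:=I_0^\lambda(jP,(j+1)P)-I_0^0(jP,(j+1)P)-\lambda\one_{\mathcal U_j}Y_j.
\]
Let us show that, uniformly in $j$ and $\lambda$,
\begin{equation}\label{eq:diff}
\E\big(|D_j|\one_{(\mathcal E_{j-1}\cup\mathcal E_j)^c}\big)\text{ is negligible.}
\end{equation}
Put $s_j:=(j-1)^+P$. By \eqref{eq:contract}, replacing $I_0$ by $I_{s_j}$ in $D_j$ makes an error of at most $e^{CK-P/3}$. This is negligible, because $P\ge wK$. We distinguish two cases.

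(a) Consider the event $\mathcal Q_j\setminus(\mathcal E_{j-1}\cup\mathcal E_j)$. Let $X^*$ be the solution with drift $g_\lambda$ started from $X_0(s_j)$ at time $s_j$. For $t\in[3K,4K]$ and $|x-16R|\le R/2$, we have $g_\lambda(t,x)=16R-x+\lambda(m+m')(t)$. So \eqref{eq:store} shows that
\[
X^*(t)=X_0(t)+\lambda\one_{\mathcal U_i}m(t-iP)
\]
on each period $[iP,(i+1)P]\subset[s_j,(j+1)P]$. On such a period,
\[
g_\lambda'(t,X^*)=g_0'(t,X_0),\qquad g_\lambda(t,X^*)=g_0(t,X_0)+\lambda\one_{\mathcal U_i}m'(t-iP).
\]
The two correction terms are therefore equal, and
\[
I_{s_j}^*(jP,(j+1)P)=I_{s_j}^0(jP,(j+1)P)+\lambda\one_{\mathcal U_j}Y_j.
\]
It remains to compare $X^*$ with $X_\lambda$. By \eqref{eq:contract}, Lemma \ref{lem:stab} applies with $Q=e^{CK}(1+\|B\|_{\beta,s_j,(j+1)P})$. By \eqref{eq:reset}, the expected error is at most $e^{CK-P/3}$.

(b) Consider the event $\mathcal Q_j^c$. The process $X_\lambda-\xi$ and its derivative are bounded by $Cw^5$. So the Young integrals in $D_j$ have $\mathbb L^2$ norms at most $K^C$, and their contribution is negligible. For the correction terms, by periodicity, it suffices to prove that $\E(J^\lambda(s,t)\one_{\mathcal Q^c})$ is negligible, uniformly in $-P\le s\le t\le P$.

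This is clear if $t\le s+1$. Otherwise, let $h\ge0$ be the translate to $[s,s+1]$ of a fixed smooth bump, so that $\partial_hX_\lambda(t)\ge cJ^\lambda(s,t)$. Put $G:=1\wedge(\sup_{[-P,P]}|\xi|-w+1)^+$. By \eqref{eq:CM},
\[
c\,\E(J^\lambda(s,t)\one_{\mathcal Q^c})\le\E(G\,\partial_hX_\lambda(t))=\E\big(X_\lambda(t)(G\langle h\rangle-\partial_hG)\big).
\]
The variables $G$ and $\partial_hG$ are bounded by $C$, and they vanish unless $\sup_{[-P,P]}|\xi|\ge w-1$. By H\"older's inequality and \eqref{eq:OU}, the right-hand side is negligible. This proves \eqref{eq:diff}.

\medskip\noindent\emph{Step 6.}
Take $M:=\lfloor e^{K/4}\rfloor$ and $T:=MP$, so that $\log T\sim K/4$. Put $\Sigma:=\sum_{0\le j<M}\one_{\mathcal U_j}Y_j$. By \eqref{eq:barrier}, with probability tending to $1$, none of $\mathcal E_{-1},\dots,\mathcal E_{M-1}$ occurs. By \eqref{eq:diff}, for each fixed $\lambda$,
\[
(I_T^\lambda-I_T^0-\lambda\Sigma)/M\xrightarrow{\PP}0.
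\]
Define $\mathcal U'$ like $\mathcal U$, but with the solution started from $0$ at time $-P$. By \eqref{eq:contract} and \eqref{eq:store}, $\mathcal U'$ and $\mathcal U$ agree on $\mathcal Q\setminus\mathcal E$. So $\|(\one_{\mathcal U}-\one_{\mathcal U'})Y\|_1$ is negligible. The variable $\one_{\mathcal U'}Y$ depends only on the increments of $B$ on $[-P,P]$. By Proposition \ref{prop:NS}, the average of its first $M$ translates has variance at most $CK^2M^{2H-2}$, which tends to $0$. Hence $\Sigma/M-\mathfrak b\to0$ in probability. Since $\mathfrak b\to\infty$,
\[
\frac{I_T^\lambda-I_T^0}{M\mathfrak b}\xrightarrow{\PP}\lambda,\qquad\text{and}\qquad M\mathfrak b\ge T(\log T)^{-\kappa-o(1)}
\]
by \eqref{eq:cov}.

Fix an integer $n>2/\varepsilon$. With probability tending to $1$, at most one $\lambda\in\{1/n,2/n,\dots,1\}$ satisfies $|I_T^\lambda|<T(\log T)^{-\kappa-\varepsilon}$. So, for one of these values of $\lambda$, this inequality has probability at most $1/n+o(1)$. For large $w$, the corresponding $g_\lambda$ satisfies (4).
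\end{proof}

\subsection{A lower bound: almost periodic case}

\begin{theorem}\label{th:lower}
Let $H\in]1/2,1[$, $\vartheta>0$ and $\sigma(t)=2+\cos(2\pi t)$. There exists $b_0\in C^\infty(\R^2)$, almost periodic in $t$ uniformly with respect to compact subsets of $\R$, with the following properties.
\begin{enumerate}
\item Assumption \ref{as:coef} holds, and $|\partial_2b_0-1|\le L_0/\vartheta$.
\item Equation \eqref{eq:main} has a unique solution $X$ on $\R$ which is bounded in $\mathbb L^2$. It is adapted, bounded in $\mathbb L^p$ and $\theta$-almost periodic in $p$-mean for every $p<\infty$. In particular, Assumption \ref{as:mom} holds.
\item There is a deterministic sequence $T_n\to\infty$ such that, for every $\eta>0$,
\[
(\log T_n)^{\kappa+\eta}\,|\widehat\vartheta_{T_n}-\vartheta|\xrightarrow[n\to\infty]{\PP}\infty.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Start from $g^0(t,x):=-x$ and $\varepsilon_1:=1/(4L_0+4)$. Let $g^n=g^{n-1}+q^n$ and $T_n$ be given by Proposition \ref{prop:periodic} with $\varepsilon=\varepsilon_n$. We then choose $\varepsilon_{n+1}\le\varepsilon_n/2$ so small that the following holds with probability at least $1-\varepsilon_n$:
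\begin{quote}
Every solution with drift $g^n$ whose value at $0$ is within $\sqrt{\varepsilon_{n+1}}$ of $X^{g^n}(0)$ stays below $1/\varepsilon_{n+1}$ on $[0,T_n]$, and its integral $I_{T_n}$ is within $1$ of $I_{T_n}^{g^n}$.
\end{quote}
This is possible by Lemma \ref{lem:stab}. Put $g:=-x+\sum_nq^n$ and $b_0:=x+g/\vartheta$.

The $q^n$ are supported in disjoint bands of $x$ which go to infinity. So $g$ is smooth and satisfies Assumption \ref{as:coef}.(2) with $L=L_0$, which gives (1). For $x$ in a compact set, $g$ coincides with one of the periodic functions $g^n$. Hence $b_0$ is almost periodic uniformly with respect to compact sets.

By Proposition \ref{prop:periodic}.(3), $X^{g^n}(t)$ converges in every $\mathbb L^p$, uniformly in $t$. The limit $X$ is adapted and bounded in every $\mathbb L^p$. The $g^n$ satisfy common Lipschitz and growth bounds and converge pointwise to $g$. So we can pass to the limit in the integral equation, and $X$ has a continuous version which solves Equation \eqref{eq:main}. The maps $(t,\tau)\mapsto\mathfrak T_\tau X^{g^n}(t)$ are continuous in $\mathbb L^p$ and periodic in $\tau$, and they converge uniformly. So $X$ is $\theta$-almost periodic in $p$-mean.

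By Proposition \ref{prop:periodic}.(2), for every $s>0$,
\[
\int_{-s}^0\sup_xg'(t,x)dt\le-s+(L_0+1)s\sum_n\varepsilon_n\le-s/2.
\]
Two solutions bounded in $\mathbb L^2$ therefore agree at time $0$. They then agree at all times, by forward and backward uniqueness. This proves (2).

Finally, $\|X(0)-X^{g^n}(0)\|_1\le2\varepsilon_{n+1}$, and $g=g^n$ for $x\le1/\varepsilon_{n+1}$. By the choice of $\varepsilon_{n+1}$, $|I_{T_n}-I_{T_n}^{g^n}|\le1$ with probability tending to $1$. By Proposition \ref{prop:periodic}.(4),
\[
\PP\big(|I_{T_n}|\ge T_n(\log T_n)^{-\kappa-\varepsilon_n}-1\big)\xrightarrow[n\to\infty]{}1.
\]
Since $\E\int_0^Tg(t,X(t))^2dt\le CT$, Equality \eqref{eq:error} gives (3).
\end{proof}

\begin{remark}
Theorems \ref{th:upper} and \ref{th:lower} show that $\kappa$ is the supremum of the exponents $\kappa'$ such that $\widehat\vartheta_T-\vartheta=O_\PP((\log T)^{-\kappa'})$ whenever Assumptions \ref{as:coef} and \ref{as:mom} hold. The supremum is the same if one only considers almost periodic coefficients and $\theta$-almost periodic solutions. This is a statement about $\widehat\vartheta_T$, not a minimax bound over all estimators. The example uses the oscillation of $\sigma$, through the nonzero mean of $\sigma m'$ in Step 4. We do not claim that $\kappa$ is optimal for a constant $\sigma$.
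\end{remark}

\begin{thebibliography}{99}
\bibitem{BGZ} M. Braverman, S. Garg and O. Zamir. \textit{Tight Space Complexity of the Coin Problem.} Proceedings of FOCS 2021; ECCC Report TR21-083.
\bibitem{CM} F. Comte and N. Marie. \textit{Nonparametric Estimation for I.I.D. Paths of Fractional SDE.} arXiv:2004.03417.
\bibitem{HN} Y. Hu and D. Nualart. \textit{Parameter Estimation for Fractional Ornstein--Uhlenbeck Processes.} Statist. Probab. Lett. 80, 1030--1038, 2010.
\bibitem{HNZ} Y. Hu, D. Nualart and H. Zhou. \textit{Drift Parameter Estimation for Nonlinear Stochastic Differential Equations Driven by Fractional Brownian Motion.} Stochastics 91, 2019; arXiv:1803.01032.
\bibitem{Janson} S. Janson. \textit{Gaussian Hilbert Spaces.} Cambridge University Press, 1997.
\bibitem{MVN} B. Mandelbrot and J. Van Ness. \textit{Fractional Brownian Motions, Fractional Noises and Applications.} SIAM Review 10, 422--437, 1968.
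\bibitem{Marie} N. Marie. \textit{On a Computable Skorokhod's Integral Based Estimator of the Drift Parameter in Fractional SDE.} arXiv:2301.05341.
\bibitem{MRF} N. Marie and P. Raynaud de Fitte. \textit{Almost Periodic and Periodic Solutions of Differential Equations Driven by the Fractional Brownian Motion with Statistical Application.} arXiv:2003.05800.
\bibitem{NS} I. Norros and E. Saksman. \textit{Local Independence of Fractional Brownian Motion.} Stochastic Process. Appl. 119, 2009; arXiv:0711.4809 (whose numbering we follow).
\bibitem{Nualart} D. Nualart. \textit{The Malliavin Calculus and Related Topics.} Second edition, Springer, 2006.
\bibitem{PTV} F. Panloup, S. Tindel and M. Varvenne. \textit{A General Drift Estimation Procedure for Stochastic Differential Equations with Additive Fractional Noise.} arXiv:1903.10769.
\bibitem{PPTWZ} M. Paterson, Y. Peres, M. Thorup, P. Winkler and U. Zwick. \textit{Maximum Overhang.} Amer. Math. Monthly 116, 2009; arXiv:0707.0093.
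\bibitem{RF} P. Raynaud de Fitte. \textit{Almost Periodicity and Periodicity for Nonautonomous Random Dynamical Systems.} Stoch. Dyn. 21, 2021.
\end{thebibliography}
\end{document}
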